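# The Best Document Lengths for Learning a Single Topic Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how a given number of words should be divided into documents so that a single topic model is learned as accurately as possible. For $3\le k\le n$ topics on a vocabulary of $n$ words, we prove that

$$\Theta\!\left(\frac{k\,\big(n+\log k\,\log(1/\epsilon)\big)}{\epsilon^2}\right)$$

words are necessary and sufficient for transportation error $\epsilon$. The constants are absolute, the estimator runs in polynomial time, and nothing is assumed about rank, separation or topic probabilities. We also find the sharp order for small vocabularies and for two topics. Documents of a common length need $\Omega_k(\epsilon^{-4+2/(2k-1)})$ words, whereas lengths that follow Zipf's law are optimal for fixed $k\ge3$ and $n$.

## 1 Introduction

The single topic model is a basic latent variable model for text. Each document receives one of $k$ hidden topics, and its words are drawn independently from that topic. When the topics are linearly independent, three words per document identify the parameters, and tensor decomposition retrieves them (Anandkumar et al., 2014).

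The documents of a real corpus have different lengths $c_1,\dots,c_N$. Zou et al. (2013) give all documents the same weight when estimating moments. Ruffini, Casanellas and Gavaldà (2016) give more weight to the longer ones, and bound the error in terms of the whole vector $(c_1,\dots,c_N)$. For a given $N$, the leading term of their bound is smallest when the lengths are equal. They also point out that a few very long documents cannot replace many shorter ones. This suggests a question: *among all length vectors with the same total, which is best for learning the model, and how good is it?*

Most work on arbitrary topics keeps the documents as short as possible (Rabani et al., 2014; Li et al., 2015; Gordon et al., 2020). In this line, Fan and Li (2023) use $(k/\epsilon)^{O(k)}$ documents of length $2k-1$, together with shorter ones. Wei and Nguyen (2022) allow variable lengths, but their contraction rates concern a fixed true model and bounded lengths. Cirkovic and Wang (2026) use heavy-tailed lengths to speed up a tensor method for Latent Dirichlet Allocation.

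The closest work is that of Liu (2027), who divides a measurement budget among subjects in order to estimate an unrestricted law of means in $[0,1]$. There, unequal counts lower the cost from about $\epsilon^{-4}$ to $\Theta(\epsilon^{-3})$, and about $\log\log(1/\epsilon)$ distinct counts suffice. Like Liu, we compare each record with its own prefix. This device comes from multilevel Monte Carlo (Giles, 2008; Giles and Haji-Ali, 2019; see also Lee and Valiant, 2021). Our problem has finitely many atoms in a space of arbitrary dimension, and both the cost and the shape of the optimal design are different.

We make three contributions.

- We determine the optimal number of words up to absolute constants, jointly in $k$, $n$ and $\epsilon$. When $n\ge\log k\,\log(1/\epsilon)$, hiding the topic labels costs only a constant factor.
- We give an efficient estimator that attains this number. It rounds each document to a candidate topic at every scale, using a random order of the candidates. The random order is what gives the sharp dependence on $k$ in high dimension.
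- We prove that lengths of many magnitudes are necessary. For $k\ge3$, a corpus with $H$ distinct lengths needs $\Omega(\epsilon^{-2-1/(32H)})$ words.

Section 2 states the main theorem. Sections 3 and 4 build the estimator, Section 5 gives the lower bounds, Section 6 treats power-law corpora, and Section 7 concludes. Proofs omitted from the text are in the appendix.

## 2 The Single Topic Model

Let $\Delta$ be the simplex of distributions on $n\ge2$ words, with the $\ell_1$ distance. A model consists of topics $\mu_1,\dots,\mu_k\in\Delta$ with probabilities $\omega_1,\dots,\omega_k\ge0$. We identify it with the measure $G=\sum_j\omega_j\delta_{\mu_j}$.

A *profile* $\mathbf c=(c_1,\dots,c_N)$ is a list of positive lengths fixed in advance, and $|\mathbf c|=\sum_ic_i$ is its number of words. The documents are independent, and document $i$ is generated in two steps:

- a hidden label $Y_i$ is drawn, with $\mathbb P(Y_i=j)=\omega_j$;
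- $c_i$ words are drawn independently from $\mu_{Y_i}$.

For a signed measure $\nu$ of total mass zero, put $\|\nu\|_W=\sup\int f\,d\nu$, where $f$ ranges over the 1-Lipschitz functions. By Kantorovich duality, $W(G,G')=\|G-G'\|_W$ is the transportation distance. Define

$$R(\mathbf c)=\inf_{\hat G}\sup_G\ \mathbb E\,W(\hat G,G),\qquad T^*(k,n,\epsilon)=\min\{|\mathbf c|:R(\mathbf c)\le\epsilon\}.$$

The supremum is over all models with at most $k$ topics, and estimators may be randomized. Unless we say otherwise, $C$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ are absolute. Throughout,

$$L=\lceil\log_2(1/\epsilon)\rceil,\qquad d=\min\{\log k,\ n+\log L\}.$$

**Theorem 2.1.** *There is an absolute constant $\epsilon_0>0$ such that, for all $n\ge2$ and $\epsilon\le\epsilon_0$,*

$$T^*(k,n,\epsilon)\asymp\begin{cases}n/\epsilon^2,&k\le2,\\[2pt] k\,(n+dL)/\epsilon^2,&3\le k\le\epsilon^{-n/24}.\end{cases}$$

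*The upper bounds are attained by a polynomial-time estimator that returns at most $k$ topics.*

The upper bounds are Corollaries 3.1 and 4.1. The lower bounds are in Theorem 5.1.

**Remark 2.1 (On the range of $k$).** We may take $\epsilon_0\le e^{-24}$. The theorem then covers every $k\le e^n$, and for these values $d=\log k$. Some restriction on $k$ is unavoidable: $\Delta$ has an $\epsilon$-net of $(C/\epsilon)^n$ points, so $T^*$ is bounded as a function of $k$.

**Remark 2.2 (The cost of hiding the labels).** Our lower bound $kn/\epsilon^2$ holds even when the labels $Y_i$ are observed. So for $n\ge dL$, unlabeled text with suitable lengths is as good as labeled text, up to a constant.

## 3 Locating the Topics

In this section and the next, $\epsilon=2^{-L}$ with $L\ge1$. We first look for a set $S$ of at most $k$ points that lies near most of the mass of $G$. A rare topic takes many documents to appear, but it needs to be located only roughly. The lengths can therefore decrease quickly. Put

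$$u_i=\max\{1,i/k\},\qquad r_i=\epsilon\,u_i^{2/3},\qquad a_i=\big\lceil(n+\log k)\,\epsilon^{-2}u_i^{-5/4}\big\rceil .$$

**Algorithm 1 (Candidate topics).**

1. For each $i\le k\epsilon^{-3/2}$, take a document of length $a_i$. Let $p_i$ be its empirical word distribution. Set $\lambda=1$.
2. Starting from an empty set, scan the documents in order. Keep $p_i$ if its distance from every point already kept exceeds $2\lambda r_i$.
3. If more than $k$ points were kept, double $\lambda$ and return to step 2. Otherwise return the set $S$ of kept points.

Step 2 is the greedy rule for weighted centers of Plesník (1987). The algorithm stops at the latest when $\lambda=1/\epsilon$. Write $q(x)=\min_{s\in S}\|x-s\|_1$.

**Theorem 3.1.** *Algorithm 1 uses at most $10k(n+\log k)/\epsilon^2$ words, and $\mathbb E\int q^{3/2}\,dG\lesssim\epsilon^{3/2}$.*

With two topics, the probabilities can then be read from the first moment, as in the last step of the algorithm of Ruffini et al. (2016).

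**Corollary 3.1.** *For $k\le2$, we have $T^*(k,n,\epsilon)\lesssim n/\epsilon^2$.*

## 4 The Core Algorithm

We now fix $S$ and estimate the probabilities of its points. If $S$ is a single point we return its point mass, so assume $2\le|S|\le k$. The candidates may be arbitrarily close together, and the true topics need not belong to $S$.

**Definition 4.1 (Notation).** For each unordered pair $s,s'\in S$, take the two vectors $\pm\operatorname{sign}(s-s')\in\{\pm1\}^n$, with $\operatorname{sign}0=1$. Let $F$ be the set of these vectors, and put $|v|_*=\max_{f\in F}\langle f,v\rangle$. Also put

$$\sigma_l=2^{1-l},\qquad b=\lceil2592(4d+1)\rceil,\qquad N_l=k\,4^{L-l}.$$

The seminorm $|\cdot|_*$ is that of the minimum distance method (Devroye and Lugosi, 2001). It is at most $\|\cdot\|_1$, with equality on differences of points of $S$. Moreover $|F|\le\min\{k^2,2^n\}\le e^{2d}$.

**Algorithm 2 (Topic probabilities).**

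1. List $S$ in a uniformly random order $s_1,s_2,\dots$
2. For a document with at least $b4^l$ words, define:
   - $p_l$, the empirical distribution of its first $b4^l$ words;
   - $z_l$, a point of $S$ nearest to $p_l$ in $|\cdot|_*$, with a fixed rule for ties;
   - $y_l$, the first point of the list within $\ell_1$ distance $\sigma_l$ of $z_l$.
3. For $l=1,\dots,L$, take $N_l$ new documents of length $b4^l$, and form
$$\nu=\delta_{s_1}+\sum_{l=1}^L\frac1{N_l}\sum_{\text{documents of level }l}\big(\delta_{y_l}-\delta_{y_{l-1}}\big).$$
4. Return a probability measure $\hat G$ on $S$ that minimizes $\|\nu-\hat G\|_W$.

The analysis uses one elementary fact.

**Lemma 4.1.** *Let $Z$ be a centered square-integrable random vector in $\mathbb R^m$, and let $\mathcal F\subset\mathbb R^m$. If $\operatorname{Var}\langle f,Z\rangle\le v$ for all $f\in\mathcal F$, then $\mathbb E\sup_{f\in\mathcal F}\langle f,Z\rangle\le\sqrt{mv}$.*

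**Theorem 4.1.** *Algorithm 2 uses $kbL/\epsilon^2\lesssim kdL/\epsilon^2$ words. For every $S$ and $G$,*

$$\mathbb E\,W(\hat G,G)\lesssim\epsilon+\epsilon^{-1/2}\int q^{3/2}\,dG .$$

*Proof.* Consider a document of level $l$ with topic $x$. Let $z$ be a point of $S$ at distance $q=q(x)$ from $x$, chosen independently of the order. Put

$$\eta=\max\{|p_l-x|_*,\ |p_{l-1}-x|_*\}.$$

For $j\in\{l-1,l\}$ we have $\|z_j-z\|_1=|z_j-z|_*\le2|p_j-z|_*$. Hence

$$\|z_j-z\|_1\le2(\eta+q),\qquad\|y_j-z\|_1\le\sigma_j+2(\eta+q).\tag{1}$$

Let $w=36\eta/\sigma_l$. Since $4^{l-1}\sigma_l^2=1$ and $2|F|\le e^{3d}$, Hoeffding's inequality gives

$$\mathbb P(w\ge t\mid x)\le2|F|\,e^{-bt^2/2592}\le e^{-d-t^2}\qquad(t\ge1).\tag{2}$$

In particular $\mathbb E[\eta\mid x]\lesssim\sigma_l$.

*Bias.* We have $y_0=s_1$, because $\sigma_0=2$. Given the order, the expectation of $\nu$ therefore telescopes to the law $G_L$ of $y_L$, which is a probability measure on $S$. Step 4 gives $W(\hat G,G_L)\le2\|\nu-G_L\|_W$. By (1),

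$$W(G_L,G)\le\mathbb E\|y_L-x\|_1\lesssim\epsilon+\int q\,dG,$$

and $q\le\epsilon+\epsilon^{-1/2}q^{3/2}$. It remains to bound $\mathbb E\|\nu-G_L\|_W$.

*Splitting the fluctuation.* Write $\xi=\delta_{y_l}-\delta_{y_{l-1}}$, so that $\|\xi\|_W=\|y_l-y_{l-1}\|_1$. Let $A$ be a property of a document, which may involve its level, its topic and the order. Define

$$Z_A=\sum_l\frac1{N_l}\sum_{\text{level }l}\big(\xi\mathbf 1_A-\mathbb E[\xi\mathbf 1_A\mid\text{order}]\big),\qquad V_A=\sum_l\sigma_l^{-2}\,\mathbb E_l\big[\|\xi\|_W^2\mathbf 1_A\big].$$

Here $\mathbb E_l$ averages over a document of level $l$ and over the order.

Suppose that $\xi\mathbf 1_A$ is always supported on the first $m$ points of the list. Given the order, the documents are independent, and $|\int f\,d\xi|\le\|\xi\|_W$ for 1-Lipschitz $f$. We apply Lemma 4.1 given the order, and then Jensen's inequality. Since $1/N_l=4\epsilon^2/(k\sigma_l^2)$, this gives

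$$\mathbb E\|Z_A\|_W\le2\epsilon\sqrt{mV_A/k}.\tag{3}$$

We divide the documents into three kinds, so that $\nu-G_L$ is the sum of the corresponding terms $Z_A$.

*Far documents: $q>\sigma_l/16$.* By (1), $\mathbb E[\|\xi\|_W\mid x]\lesssim q$ for these documents. The number of levels $l\le L$ with $\sigma_l<16q$ is at most $\sum_{l\le L}(16q/\sigma_l)^{1/2}\lesssim(q/\epsilon)^{1/2}$. The triangle inequality gives

$$\mathbb E\|Z_{\rm far}\|_W\lesssim\epsilon^{-1/2}\int q^{3/2}\,dG .$$

*Noisy documents: $q\le\sigma_l/16<\eta$.* Here $w\ge1$, and by (1) both $y_l$ and $y_{l-1}$ lie within $36\eta=w\sigma_l$ of $z$. We claim that $V_{\rm noisy}\lesssim1$.

If $d=n+\log L$, then by (2) each level contributes at most $4\,\mathbb E[w^2\mathbf 1_{w\ge1}]\lesssim e^{-d}\le1/L$. This proves the claim.

If $d=\log k$, put $w_{s,l}=\|s-z\|_1/\sigma_l$ for $s\in S$. Then

$$\sigma_l^{-2}\|\xi\|_W^2\mathbf 1_{\rm noisy}\le4\sum_{s\in S}w_{s,l}^2\,\mathbf 1\{w\ge\max(1,w_{s,l})\}.$$

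By (2), the expectation of the right side given $x$ is at most $\frac4k\sum_sw_{s,l}^2\exp(-w_{s,l}^2)$. For fixed $s$, the number $w_{s,l}$ doubles from one level to the next, so $\sum_lw_{s,l}^2\exp(-w_{s,l}^2)\lesssim1$. The claim follows again.

Taking $m=k$ in (3), we get $\mathbb E\|Z_{\rm noisy}\|_W\lesssim\epsilon$.

*Regular documents: $q,\eta\le\sigma_l/16$.* Now $z_l$ and $z_{l-1}$ lie within $\sigma_l/4$ of $z$, and $\|\xi\|_W\le4\sigma_l$. For every integer $j$, let $I_j$ be the least index $a$ with $\|s_a-z\|_1\le\sigma_j$. This index is nondecreasing in $j$.

The two balls that define $y_l$ and $y_{l-1}$ contain the ball of radius $\sigma_{l+1}$ about $z$. They are contained in the ball of radius $\sigma_{l-2}$ about $z$. So the indices of $y_l$ and $y_{l-1}$ lie in $[I_{l-2},I_{l+1}]$, and $\xi=0$ unless $I_{l-2}<I_{l+1}$.

For $1\le h\le\lceil\log_2k\rceil$, let $A_h$ be the property that the document is regular and

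$$I_{l-2}<I_{l+1},\qquad2^{h-1}<I_{l+1}\le2^h .$$

Then $\xi\mathbf 1_{A_h}$ is supported on the first $2^h$ points.

Fix $x$ and an index $a$. By monotonicity, $I_{l-2}<I_{l+1}=a$ holds for at most three levels. It can hold only if $s_a$ is strictly closer to $z$ than all of $s_1,\dots,s_{a-1}$, and this has probability at most $1/a$. Therefore

$$V_{A_h}\le16\cdot3\sum_{2^{h-1}<a\le2^h}\frac1a\le48 .$$

By (3), $\sum_h\mathbb E\|Z_{A_h}\|_W\lesssim\epsilon\sum_h\sqrt{2^h/k}\lesssim\epsilon$. Adding the three kinds proves the theorem. ∎

**Corollary 4.1.** *For $2\le k\le\epsilon^{-n/24}$, we have $T^*(k,n,\epsilon)\lesssim k(n+dL)/\epsilon^2$.*

*Proof.* Run the two algorithms on separate documents. By Theorems 3.1 and 4.1, the risk is $O(\epsilon)$ and the cost is $O(k(n+\log k+dL)/\epsilon^2)$. In the stated range, $\log k\le dL$. For an arbitrary target accuracy, use a power of two that is smaller by a constant factor. This changes $L$ and $d$ only by constant factors. ∎

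**Remark 4.1 (Complexity analysis).** Algorithm 1 makes at most $L+1$ scans. Algorithm 2 compares each document with $k$ candidates along at most $k^2$ directions, and its last step is a linear program with $O(k^2)$ variables. The total time is polynomial in $k$, $n$ and $1/\epsilon$.

## 5 Lower Bounds

Algorithm 2 spends the same number of words on each of $L$ scales of length. The next theorem shows that words must be spread over this many scales. A *length class* is an interval $[2^h,2^{h+1})$ with $h$ an integer.

**Theorem 5.1.** *Let $\epsilon\le\epsilon_0$ and $k\le\epsilon^{-n/24}$, and suppose that $R(\mathbf c)\le\epsilon$.*

1. *We have $|\mathbf c|\gtrsim kn/\epsilon^2$, even if the labels are observed.*
2. *Let $k\ge3$. Choose any $H\ge1$ length classes, and let $T'$ be the number of words in documents outside them. Then*
$$T'+\epsilon^{1/(32H)}\,|\mathbf c|\ \gtrsim\ \frac{kdL}{\epsilon^2}.$$
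*In particular $|\mathbf c|\gtrsim kdL/\epsilon^2$.*

**Remark 5.1 (On the shape of an optimal profile).** Suppose that $k\ge3$ and $n\lesssim dL$, and that $\mathbf c$ is optimal up to a constant. If $H$ is a small enough constant multiple of $L$, part 2 gives $T'\gtrsim|\mathbf c|$. So a constant fraction of the words lies outside any such set of $H$ classes.

**Remark 5.2 (Why three topics).** The proof moves mass from a topic to two topics placed symmetrically around it, at distance $\rho$. The first moment does not change, so short documents carry little information about the move. Very long documents spend words on a label that is already clear. Only lengths of roughly $\rho^{-2}$ are efficient, and $\rho$ is unknown.

For comparison, classical moment matching (Heinrich and Kahn, 2018; Wu and Yang, 2020) shows how much equal lengths lose.

**Theorem 5.2.** *For $k\ge2$ and every profile,*

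$$R(\mathbf c)\gtrsim N^{-1/2}+\frac1k\Big(\sum_ic_i^{2k-1}\Big)^{-1/(4k-2)}.$$

*If all lengths are equal and $R(\mathbf c)\le\epsilon$, then $|\mathbf c|\gtrsim k^{-2}\epsilon^{-4+2/(2k-1)}$.*

## 6 Power-Law Corpora

Documents can always be truncated, so the estimator also applies to corpora whose lengths were not designed.

**Corollary 6.1.** *Let $k\ge2$. If the $i$-th longest document has at least $\lfloor B/i\rfloor$ words for every $i\le B$, then*

$$R(\mathbf c)\lesssim\sqrt{k(n+\log k)/B}.$$

*If $c_i=\lceil(N/i)^{1/\alpha}\rceil$ with $1\le\alpha<2k-1$, then $R(\mathbf c)\asymp N^{-1/(2\alpha)}$, with constants depending on $k,n,\alpha$.*

Fix $k\ge3$ and $n$. Zipf's law, the case $\alpha=1$, gives error of order $N^{-1/2}$ with mean length of order $\log N$. By Theorem 2.1, this is optimal for its number of words. The same words, divided equally among the $N$ documents, leave error at least of order $N^{-1/(4k-2)}(\log N)^{-1/2}$.

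**Remark 6.1 (Length-weighted moments).** The second-moment estimator of Ruffini et al. (2016) gives document $i$ a weight $w_i$ proportional to $c_i(c_i-1)$. It is not consistent on Zipf corpora. To see this, take two equally likely topics, concentrated on words 1 and 2. The $(1,1)$ entry of the estimate is $\sum_iw_i\mathbf 1\{Y_i=1\}$. By dominated convergence, its variance $\frac14\sum_iw_i^2$ tends to $\zeta(4)/(4\zeta(2)^2)=1/10$.

## 7 Conclusion and Future Work

Unequal document lengths make the single topic model polynomially easier to learn. With the best lengths, arbitrary topics cost order $k(n+dL)/\epsilon^2$ words, and for large vocabularies this matches the cost of learning from labeled text.

We have not optimized the constants, which are large, and we have not tested the estimator on data. We have not determined the sharp order for $k>\epsilon^{-n/24}$, or for lengths chosen while the documents are being read. It would also be natural to ask the same question for Latent Dirichlet Allocation.

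# Appendix

## A Proofs for Section 3

### A.1 Proof of Theorem 3.1

For the documents used, $u_i\le\epsilon^{-3/2}$, so the number inside the ceiling in $a_i$ is at least 1. Also $\sum_iu_i^{-5/4}\le5k$. These two facts give the word count.

Extend the labels to an infinite independent sequence $Y$. Put

$$\Lambda=\max\Big\{1,\ \max_i\|p_i-\mu_{Y_i}\|_1/r_i\Big\}.$$

If $\lambda\ge\Lambda$, two documents $h<i$ with the same label satisfy $\|p_i-p_h\|_1\le2\lambda r_i$, so at most $k$ points are kept. Hence the final $\lambda$ is at most $2\Lambda$, and every $p_i$ lies within $4\Lambda r_i$ of $S$.

For $\omega_j>0$, let $\tau_j$ be the first index with label $j$. Then

$$q(\mu_j)\le5\Lambda r_{\tau_j}.\tag{4}$$

This also holds when $\tau_j>k\epsilon^{-3/2}$, because then $r_{\tau_j}\ge1$.

Hoeffding's inequality and a union bound over the $2^n$ sign vectors give

$$\mathbb P(\Lambda>t\mid Y)\le\sum_i2^n\exp\!\big(-\tfrac12t^2(n+\log k)\,u_i^{1/12}\big)\qquad(t\ge2).$$

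For $t\ge2$ and $n\ge2$ we have

$$\tfrac12t^2(n+\log k)u_i^{1/12}\ge n+\log k+t^2/4+u_i^{1/12}.$$

The probability is therefore at most $e^{-t^2/4}\,k^{-1}\sum_i\exp(-u_i^{1/12})\lesssim e^{-t^2/4}$. It follows that $\mathbb E[\Lambda^{3/2}\mid Y]\lesssim1$. By (4),

$$\mathbb E\,q(\mu_j)^{3/2}\lesssim\epsilon^{3/2}\,\mathbb E\,u_{\tau_j}\le\epsilon^{3/2}\Big(1+\frac1{k\omega_j}\Big).$$

Multiply by $\omega_j$ and sum over $j$. ∎

### A.2 Proof of Corollary 3.1

Run Algorithm 1. Let $G_S$ be obtained by moving each topic to a nearest point of $S$. By Theorem 3.1 and Jensen's inequality, $\mathbb E\,W(G,G_S)\lesssim\epsilon$. If $|S|=1$, we are done.

Otherwise let $S=\{s,s'\}$ and $f(x)=\langle\operatorname{sign}(s-s'),x\rangle$. For probability measures on $S$ we have $W(G',G'')=|\int f\,d(G'-G'')|$. Let $p$ be the empirical distribution of $\epsilon^{-2}$ new one-word documents. Choose $\hat G$ on $S$ with $\int f\,d\hat G$ nearest to $f(p)$. Then

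$$W(\hat G,G_S)\le\Big|f(p)-\int f\,dG_S\Big|\le\Big|f(p)-\int f\,dG\Big|+W(G,G_S).$$

The first term on the right has expectation at most $\epsilon$. Rescaling $\epsilon$ completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $\Sigma$ be the covariance of $Z$, and let $\Sigma^+$ be its pseudoinverse. Almost surely $Z$ lies in the range of $\Sigma$, so $\langle f,Z\rangle^2\le(f'\Sigma f)(Z'\Sigma^+Z)$. Now use $f'\Sigma f\le v$ and $\mathbb E\,Z'\Sigma^+Z=\operatorname{rank}\Sigma\le m$. ∎

## C Proofs for Section 5

We use the following form of Assouad's lemma (see Tsybakov, 2009).

**Lemma C.1.** *Let the models $G_\beta$ be indexed by binary vectors, with $W(G_\beta,G_{\beta'})\ge\sum_jw_j\mathbf 1\{\beta_j\ne\beta'_j\}$. Suppose that whenever $\beta$ and $\beta'$ differ in one bit, the Kullback–Leibler divergence between the two laws of the data is at most $1/2$ in at least one direction. Then $R(\mathbf c)\ge\frac18\sum_jw_j$.*

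*Proof.* Replacing an estimate by the nearest $G_\beta$ at most doubles its loss. By Pinsker's inequality, neighboring laws are within $1/2$ in total variation. Under the uniform prior, each bit is therefore wrong with probability at least $1/4$. ∎

The divergence of a corpus is at most the sum of the $\chi^2$ divergences of its documents.

Put $D=\lfloor n/2\rfloor\ge n/3$. We identify $\theta\in[-1,1]^D$ with the topic $(1+\theta,1-\theta)/(2D)$, padded with a zero if $n$ is odd. The $\ell_1$ distance between topics becomes $|\theta-\theta'|:=\frac1D\sum_i|\theta_i-\theta'_i|$.

Let $P_\theta$ be the law of $c$ words drawn from $\theta$. For $\|\theta\|_\infty<1$, summing over word sequences gives

$$\sum\frac{P_{\theta+u}\,P_{\theta+v}}{P_\theta}=\Big(1+\frac1D\sum_i\frac{u_iv_i}{1-\theta_i^2}\Big)^c.\tag{5}$$

### C.1 Proof of Theorem 5.1

A ball of radius $t$ for $|\cdot|$ has volume $(2tD)^D/D!\le(2et)^D$. So a maximal $4\epsilon^{1/4}$-separated subset of $[-\frac12,\frac12]^D$ has at least

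$$(8e\,\epsilon^{1/4})^{-D}\ge\epsilon^{-D/8}\ge k$$

points, when $\epsilon_0$ is small. Fix $k$ of them, $o_1,\dots,o_k$.

#### Part 1

Give weight $1/k$ to each topic $o_j+16\epsilon\beta_j$, where $\beta_j\in\{0,1\}^D$. The atom of $G_{\beta'}$ nearest to the $j$-th atom of $G_\beta$ is its own $j$-th atom. So the separation condition of Lemma C.1 holds with weight $16\epsilon/(kD)$ for each of the $kD$ bits.

Reveal the labels. By (5), flipping one bit changes the law of a word from the affected topic by a $\chi^2$ divergence of at most $512\epsilon^2/D$. The expected number of such words is $|\mathbf c|/k$. If $512|\mathbf c|\epsilon^2/(kD)\le1/2$, the lemma gives $R(\mathbf c)\ge2\epsilon$, a contradiction.

#### Part 2: the models

Let $V\subset\{\pm1\}^D$ be maximal subject to $|v\pm v'|\ge1/2$ for distinct members. By Hoeffding's inequality, each member excludes a fraction at most $2e^{-D/8}$ of the cube. So $V$ has at least $e^{n/24}/2$ members.

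Consider the vectors $2^{-h}v$, with $v\in V$ and $h$ an integer in $[0,\frac18\log_2(1/\epsilon)]$. There are at least $e^{n/24}L/16$ of them. Choose $m$ of them, $v_1,\dots,v_m$, where

$$m=\Big\lceil\tfrac1{16}\min\{k,\ e^{n/24}L\}\Big\rceil .$$

They satisfy $|v_j|\in[\epsilon^{1/8},1]$, and $|v_i\pm v_j|\ge\frac12\max\{|v_i|,|v_j|\}$ for $i\ne j$.

Since $k\ge3$, we have $2m+1\le k$. With $g=\lfloor k/(2m+1)\rfloor$,

$$gm\ge k/6,\qquad\log(2m)\gtrsim d.\tag{6}$$

Fix $\rho\in[\epsilon^{3/8},\epsilon^{1/4}]$, and put $\rho_j=\rho|v_j|\ge\epsilon^{1/2}$. For each $a\le g$, form a group with *center* $o_a$ and *satellites* $o_a\pm\rho v_j$, $j\le m$.

Let $t_j\in[0,1]$ be numbers chosen below, and let $\beta\in\{0,1\}^{g\times m}$. The model $G_\beta$ gives mass $(1+\beta_{aj}t_j)/(8gm)$ to each of $o_a\pm\rho v_j$. Each center receives the mass that brings its group's total to $1/g$. This is at least $1/(2g)$.

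A satellite with index $j$ is at distance at least $\rho_j/2$ from every other atom. So the function equal to $(\beta_{aj}-\beta'_{aj})\rho_j/4$ at the satellites, and to $0$ at the centers, is 1-Lipschitz. Integrating it against $G_\beta-G_{\beta'}$ gives the separation condition with

$$w_{aj}=\frac{t_j\rho_j}{16gm}.$$

#### Part 2: the information in one document

Flipping the bit $(a,j)$ changes the law $P_\beta$ of a document of length $c$ by $\pm t_jQ/(8gm)$, where $Q=P_++P_--2P_0$. Here $P_0$ and $P_\pm$ are the laws under the center and the two satellites. We have

$$P_\beta\ge\frac{P_0}{2g}+\frac{P_++P_-}{8gm}.$$

By (5), for some $0\le\gamma\le2\rho_j^2$,

$$\sum\frac{Q^2}{P_\beta}\le2g\big(2(1+\gamma)^c+2(1-\gamma)^c-4\big)\le8g\big(\cosh(2c\rho_j^2)-1\big).$$

The same sum is also at most $32gm$, because $|Q|\le8gmP_\beta$ and $\sum|Q|\le4$.

Put $\psi(s)=\min\{m,\cosh s-1\}$ and $J_j=\sum_i\psi(2c_i\rho_j^2)$. The two bounds show that the divergence of the corpus is at most $t_j^2J_j/(2gm^2)$. We take $t_j=(1+J_j/(gm^2))^{-1/2}$. Lemma C.1 then gives, for every $\rho$,

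$$R(\mathbf c)\ge\frac1{128m}\sum_{j=1}^mX_j^{-1/2},\qquad X_j=\frac1{\rho_j^2}+\frac{J_j}{gm^2\rho_j^2}.\tag{7}$$

#### Part 2: averaging over the scale

Let $\log\rho$ be uniform on its range, and write $\ell=\log(1/\epsilon)\asymp L$. Then $\log\rho_j^2$ is uniform on an interval of length $\ell/4$. For a length $c$ and a measurable set $A\subset(0,\infty)$, it follows that

$$\mathbb E\Big[\frac{\psi(2c\rho_j^2)}{\rho_j^2}\,\mathbf 1\{2c\rho_j^2\in A\}\Big]\le\frac{8c}{\ell}\int_A\frac{\psi(s)}{s^2}\,ds.\tag{8}$$

Put $s_0=\frac14\log(2m)$. For $\Gamma\ge1$, let $A_\Gamma=(0,2s_0/\Gamma)\cup(\Gamma s_0,\infty)$, so that $A_1=(0,\infty)$. Since $\cosh s-1\le s^2e^s/2$,

$$\int_{A_\Gamma}\frac{\psi(s)}{s^2}\,ds\le\frac{s_0\sqrt{2m}}\Gamma+\frac m{\Gamma s_0}\lesssim\frac m{\Gamma\log(2m)}.\tag{9}$$

Take $\Gamma=\epsilon^{-1/(32H)}$. Call $\rho$ *bad for $j$* if $2^{h+1}\rho_j^2\in[s_0/\Gamma,\Gamma s_0]$ for one of the chosen classes $[2^h,2^{h+1})$. This has probability at most $8H\log\Gamma/\ell=1/4$. If $\rho$ is not bad, every document in the chosen classes has $2c_i\rho_j^2\in A_\Gamma$.

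Apply (8) and (9) with $A_\Gamma$ to these documents, and with $A_1$ to the others. Using (6), we obtain

$$\mathbb E[X_j\mathbf 1_{\text{not bad}}]\le\bar X:=\frac1\epsilon+C\,\frac{T'+|\mathbf c|/\Gamma}{kdL}.$$

By Markov's inequality, $X_j\le4\bar X$ with probability at least $1/2$. Averaging (7) over $\rho$ gives $\epsilon\ge R(\mathbf c)\ge\bar X^{-1/2}/512$, that is, $\bar X\ge(512\epsilon)^{-2}$. For small $\epsilon_0$, the term $1/\epsilon$ is at most half of this quantity. The claimed inequality follows. ∎

### C.2 Proof of Theorem 5.2

For the first term, take two topics at distance 2. Compare the weights $(\frac12,\frac12)$ with $(\frac12+t,\frac12-t)$, where $t=1/(4\sqrt N)$. The transportation distance is $2t$, and the divergence is at most $4Nt^2=1/4$. Lemma C.1 with one bit gives $R(\mathbf c)\gtrsim N^{-1/2}$.

For the second term, let $\kappa=2k-1$ and define $\rho$ by $\rho^{-2\kappa}=4\sum_ic_i^\kappa$. Then $c_i\rho^2\le1$ for all $i$. For $j=0,\dots,\kappa$, put mass $2^{1-\kappa}\binom\kappa j$ at $\theta=(j\rho/\kappa)(1,\dots,1)$. The even indices form a model $G_0$ and the odd indices a model $G_1$. Each has $k$ topics, and $W(G_0,G_1)\ge\rho/\kappa$.

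The numbers $m_h=\int\theta_1^h\,d(G_1-G_0)$ vanish for $h<\kappa$, since they are $\kappa$-th finite differences of polynomials of degree $h$. They also satisfy $|m_h|\le\rho^h$. The model $G_0$ has mass $2^{1-\kappa}$ at $\theta=0$. So by (5), the $\chi^2$ divergence for a document of length $c=c_i$ is at most

$$2^{\kappa-1}\sum_{h\ge\kappa}\binom chm_h^2\le(c\rho^2)^\kappa\sum_{h\ge3}\frac{2^{h-1}}{h!}\le2(c\rho^2)^\kappa .$$

These bounds sum to $1/2$ over the corpus, so $R(\mathbf c)\ge\rho/(8\kappa)$.

Finally, if all lengths equal $c$ and $R(\mathbf c)\le\epsilon$, then $N\gtrsim\epsilon^{-2}$ and $cN^{1/\kappa}\gtrsim(k\epsilon)^{-2}$. Hence $Nc\gtrsim k^{-2}\epsilon^{-4+2/\kappa}$. ∎

## D Proofs for Section 6

### D.1 Proof of Corollary 6.1

In Algorithm 1, $a_i\le2k(n+\log k)/(\epsilon^2i)$. In Algorithm 2, at most $\frac43kb/(\epsilon^2t)$ documents have length $t$ or more, and $b\lesssim\log k$. So the $i$-th longest document that the two algorithms require has length at most $Ck(n+\log k)/(\epsilon^2i)$.

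Choose the smallest $\epsilon=2^{-L}$, with $L\ge1$, for which $Ck(n+\log k)/\epsilon^2\le B$. The corpus then supplies all required documents by truncation, and the risk is $O(\epsilon)$. If no such $\epsilon$ exists, the bound follows from $W\le2$.

The power-law profile satisfies the hypothesis with $B=N^{1/\alpha}$. For $\alpha<2k-1$ it also satisfies $\sum_ic_i^{2k-1}=O_{k,\alpha}(N^{(2k-1)/\alpha})$, so Theorem 5.2 gives the matching lower bound. ∎
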